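# Elementary gap-ratio formulas for integer-index mixed Wigner surmises end at 8 eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far exact gap-ratio formulas can be continued for mixed Wigner surmises with integer Dyson indices. The gap-ratio density is an elementary function for every such surmise with at most 5 eigenvalues, and for none with 9 or more. Both bounds are sharp. For one or two components of any sizes we find the exact weight of the density, meaning the length of the iterated integrals needed to express it. The last elementary surmises have 8 eigenvalues for GOE, 6 for GUE and GSE, 4+4 for 2×GOE, and 3+3 for 2×GUE and 2×GSE.

## I. Introduction

The ratio $r$ of two consecutive level spacings is a standard test for quantum chaos, because it can be measured without unfolding [1]. Data are usually compared with a surmise, which is the exact distribution of $r$ for a few Gaussian eigenvalues. When a symmetry is left unresolved, the corresponding *mixed* surmise superimposes several independent sets of eigenvalues.

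Atas *et al.* obtained the one-component surmise for three eigenvalues [2]. They later treated four, and reported that long explicit formulas exist for five [3]. Fremling [4] computed mixed surmises with up to four eigenvalues, all in terms of square roots and arctangents, and saw memory and running time as the obstacles to going further. In other directions, Giraud *et al.* [5] derived approximations for superpositions of large blocks, and Nishigaki [6] described the infinite GUE by differential equations.

This paper shows that formulas like those of Refs. [2–4] stop existing after a few more eigenvalues, and finds where. We measure a density by its *weight*. Algebraic functions have weight 0, logarithms and arctangents have weight 1, the dilogarithm has weight 2, and so on. For components of sizes $N_\alpha$ and integer indices $\beta_\alpha$, the weight is governed by

$$M=\sum_{\beta_\alpha\text{ even}}N_\alpha+\sum_{\beta_\alpha\text{ odd}}\lceil N_\alpha/2\rceil. \tag{1}$$

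For one or two components it equals

$$w=\begin{cases}\lceil M/2\rceil-2&\text{if all indices are even,}\\ \lceil M/2\rceil-1&\text{otherwise,}\end{cases} \tag{2}$$

and the density is elementary exactly when $w\le1$. Table I lists the main cases.

| Ensemble | Surmise | Weight | Algebraic iff | Elementary iff |
|---|---|---|---|---|
| GOE | $P^N_\beta$, $\beta$ odd | $\lceil N/4\rceil-1$ | $N\le4$ | $N\le8$ |
| GUE, GSE | $P^N_\beta$, $\beta$ even | $\lceil N/2\rceil-2$ | $N\le4$ | $N\le6$ |
| 2×GOE | $P^{n,n}_{\beta,\beta}$, $\beta$ odd | $\lceil n/2\rceil-1$ | $n=2$ | $n\le4$ |
| 2×GUE, 2×GSE | $P^{n,n}_{\beta,\beta}$, $\beta$ even | $n-2$ | $n=2$ | $n\le3$ |
| GOE+GUE, GOE+GSE | $P^{n,n}_{\beta,\beta'}$, $\beta+\beta'$ odd | $\lceil 3n/4\rceil-1$ | never | $n=2$ |

*Table I. Weight of the gap-ratio density, for $N\ge3$ and $n\ge2$.*

Our tools are classical: de Bruijn's Pfaffian formula [7], the Schläfli–Plackett formula for Gaussian orthant probabilities [8], their representation by iterated integrals [9], and Liouville's theorem [10]. Orthant probabilities in four dimensions have long been regarded as having no general closed form [11]. The closest non-elementarity result we know is that of Osan, Chu and Yu [12], who apply a Liouville-type argument to a distribution of the sample variance.

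A surmise, however, is a signed sum of many special orthant probabilities. These do cancel, which is why odd components count only half in Eq. (1). The main task is to show that nothing further cancels.

Section II fixes the notation, and Section III compares Eq. (2) with the known formulas. Section IV states the results, which are proved in Appendices A–C.

## II. The Wigner surmise

### A. Mixed surmises

Divide $N\ge3$ labelled levels into components $\Lambda_\alpha$ of sizes $N_\alpha$, with integer indices $\beta_\alpha\ge0$. Their joint density is

$$\mathcal P(\lambda)\propto\prod_{k=1}^N\varphi(\lambda_k)\prod_\alpha\prod_{k<l\in\Lambda_\alpha}|\lambda_k-\lambda_l|^{\beta_\alpha},\qquad\varphi(x)=e^{-x^2/2}. \tag{3}$$

This is the model of Ref. [4], up to a common scale that does not affect $r$. A component with one level is given $\beta_\alpha=0$. We call a component *even* or *odd* according to the parity of its index.

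The surmise $P(r)=P^{\vec N}_{\vec\beta}(r)$ is the average of the densities of the $N-2$ gap ratios in the merged spectrum. For $a<b<c$, let $\rho(a,b,c)$ be the density of triples of consecutive levels. It is obtained by placing three labels at $a,b,c$, integrating the other levels over $\mathbb R\setminus[a,c]$, and summing over the labels. With $t=1/(1+r)$ we have $P(r)=t^2p(t)$, where

$$p(t)=\frac1{N-2}\iint_{a<c}(c-a)\,\rho(a,b,c)\,da\,dc,\qquad b=a+t(c-a). \tag{4}$$

### B. Closed forms

We regard all functions as meromorphic on a small disc around a point of the physical range. Our negative results therefore exclude piecewise formulas as well.

For algebraic functions $\omega_1,\dots,\omega_k$, the iterated integral of length $k$ is defined by

$$I(\emptyset)=1,\qquad I(\omega_1\cdots\omega_k)=\int_{t_0}^t\omega_1\,I(\omega_2\cdots\omega_k)\,dt .$$

The *weight* of a function is the least $w$ for which it is a linear combination, with algebraic coefficients, of iterated integrals of length at most $w$. For example, $\mathrm{Li}_k$ of an algebraic argument has weight at most $k$.

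A function is *elementary over* a differential field if it lies in an extension obtained by adjoining finitely many algebraic elements, exponentials and logarithms in succession. It is *elementary* if this holds over the rational functions. None of these notions distinguishes $P(r)$ from $p(t)$.

## III. Comparison to known formulas

Among the surmises of Ref. [4], Eq. (2) gives weight 1 to $P^{3,1}_{1,0}$, to $P^{3,1}_{3,0}$, and to $P^{2,2}_{\beta,\beta'}$ with $\beta+\beta'$ odd. These are precisely the formulas in that paper that contain arctangents. All the others have weight 0, and are indeed algebraic.

Independent Gaussian levels show how the weight grows. One step of the reduction in Appendix A gives

$$P_0^N(r)=\frac{N(N-1)}{4\pi(r^2+r+1)}\left\{\sqrt3-(N-3)\left[\frac{(r+2)B_N(r)}{\sqrt{3r^2+4r+4}}+\frac{(2r+1)B_N(1/r)}{\sqrt{4r^2+4r+3}}\right]\right\}.$$

Here $B_N=O_{21}[(X_1+Y_1)^{N-4}]$, in the notation of that appendix, is a sum of orthant probabilities of dimension $N-3$. The value $B_4=1/2$ reproduces the result of Ref. [4]. The next case is

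$$B_5(r)=\frac12-\frac1{2\pi}\left[\arctan\frac{r+2}{\sqrt{5(3r^2+4r+4)}}+\arctan\frac{3r+2}{\sqrt{5(3r^2+4r+4)}}\right].$$

The function $B_6$ is also built from arctangents, while $P_0^7$ is no longer elementary.

## IV. Analytical results

### A. General mixtures

Let $\nu$ be the number of components with odd index and even size.

**Theorem 1.** *For the surmise (3), the weight $w$ of $P(r)$ is as follows.*

*(a) If all components are even, then $w=\lceil N/2\rceil-2$.*

*(b) If some component is odd and $\nu\le2$, then $w=\lceil M/2\rceil-1$.*

*(c) If $\nu\ge3$, then $w$ is $\lceil M/2\rceil-1$ or $\lceil M/2\rceil$. It takes the larger value if those $\nu$ components all have size two, or all have the same size and index.*

Weight refers to formulas of one particular shape. The next result excludes the others.

**Theorem 2.** *Let $P(r)$ be a surmise of the form (3), with weight $w$. If $w=1$, then $P$ is not algebraic, but it is a linear combination, with algebraic coefficients, of $1$ and arctangents of algebraic functions. If $w\ge2$, then $P$ is not elementary. In that case it is not even elementary over any differential field generated by $\mathbb C(r)$ and finitely many functions of weight less than $w$.*

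**Corollary.** *With integer indices, every surmise with $N\le5$ is elementary. No surmise with $N\ge5$ is algebraic, and none with $N\ge9$ is elementary.*

*Proof.* If all components are even, use (a). Otherwise $N/2\le M\le N-1$, and $\nu\ge3$ requires $N\ge6$. The claims then follow from (b) and (c). ∎

All three bounds are sharp: $P^{3,3}_{1,2}$ has weight 2, $P_1^4$ is algebraic, and $P_1^8$ is elementary. Moreover, $w\ge N/4-1$ in every case. Polylogarithms of bounded order with algebraic arguments can therefore cover only boundedly many eigenvalues.

### B. One- and two-component mixtures

With at most two components we have $\nu\le2$, which gives Eq. (2) and Table I. In particular $P^{3,3}_{3,3}$, which Ref. [4] suggests as a very accurate model for 2×GSE, does have an elementary formula. So does $P^{4,4}_{3,3}$, but $P^{5,5}_{3,3}$ does not.

### C. Three or more equal components

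For $m\ge3$ components of the same size $n\ge2$ and index $\beta$, Theorem 1 gives

$$w=\lceil mn/2\rceil-2\quad(\beta\text{ even}),\qquad w=\big\lceil\tfrac m2\lceil n/2\rceil\big\rceil\quad(\beta\text{ odd}).$$

The only elementary case is 2+2+2 with even $\beta$. For 3×GOE, even the 2+2+2 surmise is not elementary.

## V. Summary and discussion

For integer indices, four eigenvalues is the exact limit for algebraic gap-ratio formulas, and eight is the exact limit for elementary ones. Beyond the sizes in Table I, no improvement in computer algebra can produce an elementary answer.

These limits can be read together with the Monte Carlo data of Ref. [4] for the mean gap ratio. There, $P^{n,n}_{1,1}$ improves on the 2+2 surmise only near $n=15$, where we find weight 7. The sequence $P^{n,n}_{4,4}$ overtakes $P^{2,2}_{3,3}$ only near $n=100$, where we find weight 98. On that numerical evidence, neither sequence has an elementary member that beats the existing 2+2 approximations.

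Theorem 1(c) leaves two possible weights for some unequal mixtures. This leaves elementarity undecided for just one family, the sizes 4+2+2 with three odd indices. We have not treated non-integer indices.

## Appendix A: Reduction to orthant probabilities

Let $\Phi$ be the standard normal distribution function. For $u=1,2$ and $i,j\ge1$, put

$$X_u=\Phi(\sqrt u\,a),\qquad Y_u=\Phi(-\sqrt u\,c),\qquad G_{ij}=\varphi(a)^i\varphi(b)\varphi(c)^j .$$

The letter $E$ denotes a monomial in $X_1,X_2,Y_1,Y_2$, and $|E|$ is its degree. We write $M(\vec m)$ for Eq. (1) with the sizes replaced by $\vec m$.

**Lemma 1.** *The function $(c-a)\rho$ is a finite sum of terms $R\,G_{ij}E$, where $R$ is a polynomial in $(a,b,c)$ of parity $(-1)^{M+|E|}$. A choice of three labels that leaves $m_\alpha$ levels in each component contributes only terms with $|E|\le M(\vec m)$.*

*Proof.* For fixed labels the integral factorizes over the components. Let $f_n=\varphi^{(n)}$, and let $F_n$ be its primitive on $\mathbb R\setminus(a,c)$ that vanishes at both $\pm\infty$. Thus $F_n=f_{n-1}$ for $n\ge1$, while $F_0(a)=\sqrt{2\pi}X_1$ and $F_0(c)=-\sqrt{2\pi}Y_1$.

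For an even component with $m$ integrated levels, the integrand is a polynomial times a Gaussian. Expanding it in the $f_n$ gives products of $m$ factors

$$A_n=F_n(a)-\epsilon F_n(c),$$

with $\epsilon=1$.

Now take an odd component with $k$ of its levels among $a,b,c$, and set $\epsilon=(-1)^k$. Order its other levels as $x_1<\dots<x_m$. The integrand is an antisymmetric polynomial in these variables, times a Gaussian, times a factor $\epsilon$ for each $x_l>c$. It is therefore a combination of determinants $\det[\tilde f_{n_s}(x_l)]$, with coefficients polynomial in $a,b,c$. Here $\tilde f_n$ equals $f_n$ below $a$, zero on $[a,c]$, and $\epsilon f_n$ above $c$.

By de Bruijn's formula [7], the ordered integral of such a determinant is the Pfaffian of the quantities

$$A_{nn'}=\iint\operatorname{sgn}(y-x)\tilde f_n(x)\tilde f_{n'}(y)\,dx\,dy,$$

bordered by the $A_n=\int\tilde f_n$ when $m$ is odd. For $n<n'$, partial integration gives

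$$A_{nn'}=[F_n(a)+\epsilon F_n(c)]\,[F_{n'}(a)-\epsilon F_{n'}(c)]-2\int_{\mathbb R\setminus[a,c]}f_nf_{n'-1}\,dx .$$

The last integral equals $C(X_2+Y_2)+H(c)\varphi(c)^2-H(a)\varphi(a)^2$. The polynomial $H$ has parity $(-1)^{n+n'}$, and $C=0$ when $n+n'$ is even. Every entry thus has degree at most one in the $X_u,Y_u$. Each term of the Pfaffian is a product of $\lceil m/2\rceil$ entries, which proves the degree bound.

For the parity, count $a,b,c,X_u,Y_u$ as odd symbols and the Gaussians as even. The formulas above show that each integrated level reverses the parity. Hence $(c-a)\rho$ has the parity of

$$1+(N-3)+\sum_\alpha\beta_\alpha\binom{N_\alpha}2\equiv M\pmod2,$$

where we used $n+\binom n2\equiv\lceil n/2\rceil$. ∎

Now substitute $b=a+t(c-a)$. For every real $t$, the function $G_{ij}$ is a Gaussian in $(a,c)$ with integral $2\pi/\sqrt{q_{ij}}$ and covariance

$$\Sigma_{ij}=\frac1{q_{ij}}\begin{pmatrix}j+t^2&-t(1-t)\\-t(1-t)&i+(1-t)^2\end{pmatrix},\qquad q_{ij}=ij+it^2+j(1-t)^2. \tag{A1}$$

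Let $\langle\cdot\rangle_{ij}$ be the corresponding normalized average. Since $(a,c)^TG_{ij}=-\Sigma_{ij}\nabla G_{ij}$, induction on the degree of $R$ gives

$$RG_{ij}=\langle R\rangle_{ij}G_{ij}+\partial_a(R_1G_{ij})+\partial_c(R_2G_{ij}).$$

The polynomials $R_1,R_2$ have the parity opposite to that of $R$. Their coefficients are rational in $t$, with no real poles.

Multiply by $E$ and move $E$ inside the derivatives, using

$$\partial_aX_u=\sqrt{u/2\pi}\,\varphi(a)^u,\qquad\partial_cY_u=-\sqrt{u/2\pi}\,\varphi(c)^u. \tag{A2}$$

The leftover terms have smaller $|E|$ and obey the same parity rule. Repeating this term by term, we reach

$$(c-a)\rho=\sum_{i,j,E}h_{ijE}(t)\,G_{ij}E+\partial_aU+\partial_cV. \tag{A3}$$

The $h_{ijE}$ are rational, and $U,V$ are again sums of terms $RG_{ij}E$. This identity holds formally in the symbols $G_{ij}E$, for all real $t$. Odd polynomials have zero mean, so

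$$h_{ijE}=0\quad\text{unless}\quad|E|\equiv M\pmod 2. \tag{A4}$$

When (A3) is integrated over $a<c$, the total derivatives leave integrals along $a=b=c$. These are rational in $t$. Therefore

$$p=h_0(t)+\frac{2\pi}{N-2}\sum_{i,j,E}\frac{h_{ijE}}{\sqrt{q_{ij}}}\,O_{ij}[E],\qquad O_{ij}[E]=\langle\mathbf 1_{a<c}\,E\rangle_{ij}, \tag{A5}$$

with $h_0$ rational.

Let $d$ be the largest $|E|$ with $h_{ijE}\not\equiv0$, and put $d=0$ if there is none. Removing three levels lowers $M$ by 3 if all components are even. It leaves $M$ unchanged only if the levels come from three different components counted by $\nu$. Lemma 1 and Eq. (A4) thus give

$$d\le N-4\ \text{ in case (a)},\qquad d\le M-2\ \text{ in case (b)},\qquad d\le M\ \text{ in case (c)}. \tag{A6}$$

The first bound assumes $N\ge4$. For $N=3$ in case (a), the sum in (A5) is empty and $p$ is rational, as Theorem 1 requires.

## Appendix B: The weight and Liouville's theorem

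Here we show that $w=\lceil d/2\rceil$ and prove Theorem 2.

### 1. A recursion for the orthant probabilities

Put $\xi_0=c-a$. To each factor $X_u$ of $E$ attach the variable $\xi=a-x$, and to each factor $Y_u$ attach $\xi=x-c$. Each $x$ is a new independent centered Gaussian of variance $1/u$. Then $O_{ij}[E]$ is the probability that all these variables are positive.

Plackett's formula [8] states that for a nondegenerate centered Gaussian vector with correlations $\sin\theta_{kl}$,

$$\frac d{dt}\Pr(\text{all }\xi>0)=\frac1{2\pi}\sum_{k<l}\theta_{kl}'\,\Pr(\text{all other }\xi>0\mid\xi_k=\xi_l=0). \tag{B1}$$

From (A1), the angles at the index pair $(i,j)$ are

$$\tan\theta_{X_uX_v}=\frac{\sqrt{uv}\,(j+t^2)}{\sqrt{q_{ij}\,q_{i+u+v,j}}},\qquad\tan\theta_{X_uY_v}=\frac{\sqrt{uv}\,t(1-t)}{\sqrt{q_{ij}\,q_{i+u,j+v}}},$$

$$\tan\theta_{X_u,0}=-\frac{\sqrt u\,(j+t)}{\sqrt{(i+j+u+1)\,q_{ij}}}.$$

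The others follow by exchanging $X\leftrightarrow Y$, $i\leftrightarrow j$ and $t\leftrightarrow1-t$. For $i=j=u=1$, the last angle is minus the function $T(r)$ of Ref. [4].

We call the derivatives $\theta'$ the *letters based at* $(i,j)$. They are of two kinds.

* A *pair letter* uses two factors of $E$. Conditioning removes these factors, raising $i$ by $u$ for each $X_u$ and $j$ by $u$ for each $Y_u$. The conditional probability in (B1) is then another $O_{i'j'}[E']$.
* A *final letter* uses $\xi_0$ and one factor. The condition $\xi_0=0$ forces $a=b=c$, so the conditional probability is a positive constant independent of $t$.

Starting from $O_{ij}[1]=1/2$ and integrating (B1), we express $O_{ij}[E]$ as a combination of iterated integrals with constant coefficients. The nonempty words that occur have three properties.

1. The first letter is based at $(i,j)$, and the value of $i+j$ at the base strictly increases along the word.
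2. The letters use disjoint sets of factors of $E$, and only the last letter can be final. The length is therefore at most $\lceil|E|/2\rceil$.
3. There is a word that uses all the factors of $E$. It has length $\lceil|E|/2\rceil$ and a positive coefficient.

### 2. Independence of the letters

**Lemma 2.** *No nontrivial combination of distinct letters with constant coefficients is the derivative of an algebraic function.*

*Proof.* The quadratic $q_{ij}=(i+j)t^2-2jt+j(i+1)$ has discriminant $-4ij(i+j+1)<0$, and the ratios of its coefficients determine $(i,j)$. The $q_{ij}$ are therefore squarefree and pairwise coprime. Square roots of distinct squarefree products of them are linearly independent over $\mathbb C(t)$.

A pair letter is a nonzero rational multiple of $\sqrt{q_{ij}q_{i'j'}}$. The ten unordered pairs from $\{X_1,X_2,Y_1,Y_2\}$, with repetition allowed, give ten different shifts $(i'-i,j'-j)$. This square root therefore identifies the letter.

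The four final letters based at $(i,j)$ are nonzero constant multiples of

$$\frac{1-t}{q_{i+u,j}\sqrt{q_{ij}}},\qquad\frac t{q_{i,j+u}\sqrt{q_{ij}}},\qquad u=1,2,$$

and are distinguished by their poles. Hence all letters are linearly independent over $\mathbb C$.

Finally, each $\theta$ is a constant times the logarithm of an algebraic function. On a compact Riemann surface carrying these functions, any combination of the $d\theta$ has only simple poles. The differential of a nonconstant algebraic function has a pole of order at least two. ∎

We use the following result [13, Theorem 1]. Let $K$ be a differential field of functions with constants $\mathbb C$. If a set of letters in $K$ is linearly independent over $\mathbb C$ modulo derivatives of elements of $K$, then the iterated integrals of all words in these letters are linearly independent over $K$.

Any proposed formula for $p$ involves finitely many iterated integrals. Let $K$ be a finite extension of $\mathbb C(t)$ that contains their integrands, their algebraic coefficients, and the square roots needed above. We can enlarge our finite alphabet, keeping it independent modulo derivatives, so that each proposed integral of length $k$ is a $K$-combination of words of length at most $k$.

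To do so, consider $\int f\,I(\mathbf x)$ with $f\in K$. Write $f$ as a derivative plus a constant combination of letters, adjoining $f$ as a new letter if this is impossible. Integrate the derivative by parts and use induction on the length. The process is finite, and we may take $t_0$ away from all singularities that appear.

Suppose $d\ge1$, and choose $(i,j,E)$ with $|E|=d$ and $h_{ijE}\not\equiv0$. Let $\mathbf x$ be a word as in property 3. It can occur in $O_{i'j'}[E']$ only if $(i',j')=(i,j)$ and $E$ divides $E'$. By the maximality of $d$, it occurs in just one term of (A5). Together with property 1, this shows:

$$\textit{$I(\mathbf x)$ has a nonzero coefficient in $p$, and no other ordering of its letters occurs.} \tag{B2}$$

The letters of $\mathbf x$ are distinct. Linear independence now gives $w=\lceil d/2\rceil$, and this is also clear for $d=0$. If $w=1$, then $p$ is a combination of $1$ and the angles $\theta$, which is the first claim of Theorem 2.

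### 3. Non-elementarity

Let $w\ge2$. Write $\mathcal A_k$ for the $K$-span of the iterated integrals of length at most $k$ in our alphabet. Let $L$ be the differential field generated by $\mathcal A_{w-1}$. By the rewriting above, it suffices to show that $p$ lies in no elementary extension $\mathcal E$ of $L$. Suppose that it does.

For a letter $x$, let $\delta_x$ be the $K$-linear map that deletes the last letter of a word if that letter is $x$, and gives zero otherwise. It is well defined by linear independence. It commutes with $d/dt$, and it is a derivation by the shuffle rule for products of iterated integrals [13]. We extend it to quotients.

For $\mathbf x=x_1\cdots x_w$, form the derivation

$$\mathcal D=[\delta_{x_1},[\delta_{x_2},\dots[\delta_{x_{w-1}},\delta_{x_w}]\dots]].$$

It deletes $w$ letters, so it annihilates $\mathcal A_{w-1}$ and hence $L$. By (B2), $\mathcal Dp$ is the coefficient of $I(\mathbf x)$ in $p$. Thus $\mathcal Dp\ne0$.

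Now consider the vectors of length-$w$ coefficients of the elements of $\mathcal E\cap\mathcal A_w$. They form a $K$-linear space that is closed under differentiation. Its reduced row echelon basis consists of constant vectors, since the derivative of a basis vector lies in the space and vanishes at every pivot. Modulo $\mathcal A_{w-1}$, the function $p$ is therefore a $K$-combination of functions $f\in\mathcal E$, each a constant combination of iterated integrals of length $w$. Every such $f$ has $f'\in L$.

Liouville's theorem [10] states that if an element of $L$ has a primitive in an elementary extension with the same constants, then it has the form $g'+\sum_k\kappa_ku_k'/u_k$, with $g,u_k\in L$ and $\kappa_k\in\mathbb C$. Write $f'$ in this form. For $\delta$ in the complex Lie algebra generated by the $\delta_x$, set

$$\chi(\delta)=\delta f-\delta g-\sum_k\kappa_k\frac{\delta u_k}{u_k}.$$

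Since $\delta$ commutes with $d/dt$, we have $\chi(\delta)'=0$. So $\chi(\delta)$ is a constant, and

$$\chi([\delta,\tilde\delta])=\delta\chi(\tilde\delta)-\tilde\delta\chi(\delta)=0 .$$

The derivation $\mathcal D$ is a commutator and annihilates $L$, so $\mathcal Df=\chi(\mathcal D)=0$. By $K$-linearity $\mathcal Dp=0$, a contradiction. This proves Theorem 2. ∎

## Appendix C: Absence of further cancellations

It remains to bound $d$ from below. We isolate certain coefficients $h_{1jE}$ and detect them with integrals of definite sign.

### 1. A truncation

In the proof of Lemma 1, each factor $\varphi(c)$ or $Y_1$ produced by integration comes from one level above $c$, and each $Y_2$ comes from two. Define the *right mass* of $G_{ij}E$ as

$$j-1+\deg_{Y_1}E+2\deg_{Y_2}E .$$

The terms of right mass $s$ in $\rho$ are exactly those arising from $s$ levels above $c$.

Let $\tau_s$ keep the terms with $i=1$ and right mass $s$, and then replace $X_1$ and $X_2$ by 1. By (A2), $\tau_s$ commutes with $\partial_a$ and $\partial_c$. Put $g_s=\tau_s\rho$, and define

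$$\mathcal T[g](t)=\iint_{\mathbb R^2}(c-a)\,g\big(a,\,a+t(c-a),\,c\big)\,da\,dc,\qquad t\in\mathbb R.$$

Apply $\tau_s$ to (A3) and integrate over the whole plane. The total derivatives drop out. Hence, if $\mathcal T[g_s]\not\equiv0$, some $h_{1jE}$ of right mass $s$ is nonzero.

Removing a factor $X_u$ raises $i$. This coefficient therefore descends from a term of Lemma 1 with $i=1$ and the same factors $X_u$. In such a term, an even component with $\ell$ levels below $a$ contributes $X_1^\ell$. An odd one contributes at least $\lceil\ell/2\rceil$ factors, because each factor accounts for at most two levels. There are $N-3-s$ levels below $a$ in total, and removing a level lowers $M$ by at most one. We conclude that

$$\mathcal T[g_s]\not\equiv0\quad\Longrightarrow\quad d\ge\max\Big(M-3-s,\ \frac{N-3-s}2\Big). \tag{C1}$$

We need only $s=0$ and $s=1$, where $g_s$ has the following direct description. Sum over distinct labels $k_1,k_2,k$ placed at $a,b,c$. For $s=1$, also sum over a label $l$ and integrate $\lambda_l$ over $(c,\infty)$. Integrate the other, *lower*, levels over all of $\mathbb R$. The integrand is $\mathcal P$, with every absolute value that involves a selected label resolved as though

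$$\text{lower levels}<a<b<c<\lambda_l .$$

To see this, replace the upper integration limit $a$ of the lower levels by a separate variable $a'$, keeping that integrand. The calculation of Lemma 1 applies for $a'\le a$, and extends to all $a'$ by analyticity. As $a'\to\infty$, terms containing $\varphi(a')$ vanish and $X_u\to1$, which is the action of $\tau_s$.

### 2. All components even

Let $N\ge4$. Here $g_1(a,b,c)=\int_c^\infty\rho_4(a,b,c,y)\,dy$, where $\rho_4$ is the ordinary four-point correlation function. It is a nonzero polynomial times a Gaussian. It is also nonnegative, symmetric, and invariant under the *reflection* that changes the sign of all levels.

Write $\rho_4=(b-a)^\mu\rho^*$ with $\mu$ maximal. Then $\mu$ is even, and $\rho^*(a,a,c,y)$ is nonnegative and not identically zero. We obtain

$$\begin{aligned}\lim_{t\to0}t^{-\mu}\mathcal T[g_1]&=\iiint_{y>c}(c-a)^{\mu+1}\rho^*(a,a,c,y)\,da\,dc\,dy\\&=\frac12\iiint_{y>c}\big[(c-a)^{\mu+1}-(y-a)^{\mu+1}\big]\rho^*(a,a,c,y)\,da\,dc\,dy<0.\end{aligned}$$

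The second line follows by reflecting and then exchanging $c$ and $y$. Equations (C1) and (A6) give $d=N-4$, which proves Theorem 1(a).

### 3. At least one odd component

Let $g_s^-$ be the part of $g_s$ that is antisymmetric in $a$ and $b$. A change of variables gives, for $t<1$,

$$2\mathcal T[g_s^-](t)=\mathcal T[g_s](t)-\frac1{(1-t)^2}\,\mathcal T[g_s]\Big(\frac t{t-1}\Big).$$

It is therefore enough to show that $\mathcal T[g_s^-]\not\equiv0$.

Exchanging $a\leftrightarrow b$ together with $k_1\leftrightarrow k_2$ affects only the factor between these two labels. Thus $g_s^-$ consists of the terms in which $k_1$ and $k_2$ belong to the same odd component.

Let $\mu$ now be the smallest odd index. At $b=a$, the signs between any other level and the two levels $k_1,k_2$ cancel in pairs. Consequently,

$$\lim_{t\to0}t^{-\mu}\mathcal T[g_s^-]=\sum_{k_1,k_2}\int\mathcal P^*S_s. \tag{C2}$$

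The sum runs over ordered pairs in a common component of index $\mu$. The integral runs over $a$ and the $N-2$ remaining levels. The function $\mathcal P^*$ is $\mathcal P/|\lambda_{k_1}-\lambda_{k_2}|^\mu$ evaluated at $\lambda_{k_1}=\lambda_{k_2}=a$. It is positive almost everywhere and invariant under reflection. Finally,

$$S_0=\sum_k\sigma_k\psi_k,\qquad S_1=\sum_{k\ne l}\eta_{kl}\,\sigma_k\sigma_l\,\psi_k\,\mathbf 1_{\lambda_l>\lambda_k},\qquad\psi_k=(\lambda_k-a)^{\mu+1}\ge0,$$

with sums over the remaining labels. In an even component $\sigma_k=1$. In an odd component, $\sigma_k$ alternates as $+,-,+,\dots$ along its remaining levels, starting from the highest. The sign $\eta_{kl}$ is $-1$ if $k$ and $l$ share an odd component, and $+1$ otherwise.

*First case: some component is even or has odd size.* We take $s=0$ and split $S_0$ by components.

* An even component contributes a positive amount almost everywhere.
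* An odd component of even size contributes zero to (C2), because reflection reverses all its signs $\sigma_k$.
* An odd component of odd size contributes $\psi_1-\psi_2+\dots+\psi_n$, where $n$ is odd and its remaining levels are numbered from the highest.

In the last sum, the sequence $\psi_k$ first decreases and then increases. Let $m$ be the position of its minimum, increased by one if it is even. The sum equals

$$(\psi_1-\psi_2)+\dots+(\psi_{m-2}-\psi_{m-1})+\psi_m+(\psi_{m+2}-\psi_{m+1})+\dots+(\psi_n-\psi_{n-1}).$$

Every bracket is nonnegative, and $\psi_m>0$ almost everywhere. Hence (C2) is positive. Equation (C1) gives $d\ge M-3$, and the parity rule (A4) improves this to $d\ge M-2$.

*Second case: all components are odd and of even size.* Now $N=2M\ge4$, and we take $s=1$. Fix $k$, and sum $\sigma_l\mathbf 1_{\lambda_l>\lambda_k}$ over one component. The result is 1 if an odd number of its remaining levels lie above $\lambda_k$, and 0 otherwise.

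If the component does not contain $k$, this indicator is invariant under reflection while $\sigma_k$ changes sign. Such terms integrate to zero. If the component contains $k$, the indicator is $\mathbf 1_{\sigma_k=-1}$ and $\eta_{kl}=-1$. Therefore

$$\int\mathcal P^*S_1=\int\mathcal P^*\sum_{k:\ \sigma_k=-1}\psi_k>0 .$$

Equation (C1) gives $d\ge(N-4)/2=M-2$.

In both cases $d\ge M-2$. With (A4) and (A6), this proves Theorem 1(b) and the first claim of Theorem 1(c).

### 4. The larger value in case (c)

Consider the terms of Lemma 1 with $i=1$, right mass zero and $|E|=M$. They are exactly the terms with $i=1$ and right mass zero whose three selected levels come from three different components counted by $\nu$. Partial integration never creates new terms with $i=j=1$. The sum of the corresponding coefficients $h_{11E}$ is therefore $\sqrt{q_{11}}\,\mathcal T[g^*]/2\pi$, where

$$g^*=\sum_{\alpha,\alpha',\alpha''\text{ distinct}}\phi_\alpha(a)\,\phi_{\alpha'}(b)\,\phi_{\alpha''}(c).$$

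The sum runs over those $\nu$ components. The function $\phi_\alpha$ is the mean level density of component $\alpha$, with its levels $x_1>x_2>\cdots$ counted with alternating signs. It is odd, and

$$\int x\,\phi_\alpha(x)\,dx=\big\langle(x_1-x_2)+(x_3-x_4)+\cdots\big\rangle>0 .$$

At $t=0$ we find

$$\mathcal T[g^*](0)=\sum_{\alpha,\alpha',\alpha''\text{ distinct}}\int\phi_\alpha\phi_{\alpha'}\,dx\int x\,\phi_{\alpha''}\,dx .$$

If the components have the same size and index, the $\phi_\alpha$ coincide and every term is positive. If they all have size two, then $\phi_\alpha(x)$ is a positive multiple of $\varphi(x)\int(x-y)^{\beta_\alpha}\varphi(y)\,dy$. This has the sign of $x$, so every term is again positive. In either case $d=M$, which completes the proof of Theorem 1. ∎
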